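# Learning to Commit from Noisy Payoffs under an Inducibility Gap

Claude

*Autonomous unpublished manuscript*

## 1 Learning a Stackelberg equilibrium by pulling arms for both players

Take a Stackelberg game with $m,n\ge2$ actions and utility matrices $A,B\in[0,1]^{m\times n}$, whose columns are $A_j,B_j$. The leader commits to a distribution $x$ on $[m]$. The follower plays some $j\in\arg\max_k xB_k$, breaking ties in the leader's favor, and the leader receives $U(x)=xA_j$. Let $U^*=\max_xU(x)$ be the value of a strong Stackelberg equilibrium (SSE). We call $x$ an *$\epsilon$-SSE* if $U(x)\ge U^*-\epsilon$.

The *margin* of $j$ at $x$ is $\min_{k\ne j}x(B_j-B_k)$, and the *gap* $\Delta_j$ is its maximum over $x$. A game is *$\Delta$-inducible* if $\Delta_j\ge\Delta$ for every $j$. It is *weakly $\Delta$-inducible* if $\Delta_{j^*}\ge\Delta$ for some SSE $(x^*,j^*)$.

The learner knows $\Delta$ but neither matrix. A *pull* of $(i,j)$ returns an independent sample from a fixed distribution on $[0,1]^2$ with mean $(A_{ij},B_{ij})$. Our question is, *how many pulls does an $\epsilon$-SSE cost, and is estimating the utility matrices the right way to spend them?*

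[BJWX21] introduced this feedback model and showed that, without a condition such as a gap, the equilibrium cannot be learned. Theorem 1 of [MPG] converts an estimate of $B$ with $\ell_1$ error $\xi<\Delta/4$ into an $8\xi/\Delta$-SSE. With uniform sampling this takes $O((mn)^3/(\epsilon\Delta)^2)$ pulls at constant confidence, and [MPG] derives $O(T^{2/3})$ regret from it. [WSFX22] proves a similar conversion. The best bound we know follows from [GHWX23], which estimates every entry and uses
$$O\!\left(\frac{mn}{\epsilon^2\Delta^2}\log\frac{mn}{\delta}\right)$$
pulls at confidence $1-\delta$. The known lower bounds are $\Omega(1/\epsilon^2)$ for robust equilibria [GHWX23] and $\Omega(mn/\epsilon^2)$ for pure commitments [BJWX21].

We determine the answer up to a universal constant. For $m\ge200\log n$ and $\epsilon,\Delta,\delta$ below absolute constants, it is
$$\Theta\!\left(\frac{mn}{\epsilon^2\Delta^2}\Big(\Lambda+\log\frac1\delta\Big)\right),\qquad \Lambda=\log\Big(2+\min\Big\{m,\frac nm\Big\}\Big).$$

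| follower actions | factor in [GHWX23] | optimal factor $\Lambda$ |
|---|---|---|
| $n=O(m)$ | $\log m$ | $1$ |
| $m\ll n\le m^2$ | $\log m$ | $\log(n/m)$ |
| $m^2\le n\le e^{m/200}$ | $\log n$, up to order $m$ | $\log m$ |

Every non-adaptive design needs the factor $\log(mn)$, so no sharpening of the estimate-then-solve theorem can reach this rate. Some condition relating $m$ and $n$ is inherent: the columns of $B$ in a $\Delta$-inducible game are $\Delta$-separated, so $n\le(1+1/\Delta)^m$. Section 3 improves the regret from $T^{2/3}$ to $\sqrt T$ when only the commitments are charged. It also shows that $T^{2/3}$ is optimal when the pulled column is charged too.

Logarithms are natural, and all hidden constants are universal. We count pulls only, and the algorithm of Section 2.2 is not polynomial-time.

## 2 Learning to commit with the fewest pulls

**Theorem 1.** *Let $\delta\le1/8$.*

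*(a) Let $n\le2^m$ and $\epsilon,\Delta\in(0,1]$. There is an algorithm that makes at most $O\big(mn(\Lambda+\log\frac1\delta)/(\epsilon\Delta)^2\big)$ pulls and, in every weakly $\Delta$-inducible game, outputs an $\epsilon$-SSE with probability at least $1-\delta$. Its output earns $U^*-\epsilon$ under any tie-breaking.*

*(b) Let $m\ge200\log n$, $\epsilon\le1/16$ and $\Delta\le1/128$. Suppose an algorithm makes at most $N$ pulls and outputs an $\epsilon$-SSE with probability at least $1-\delta$ in every $\Delta$-inducible game. Then $N=\Omega\big(mn(\Lambda+\log\frac1\delta)/(\epsilon\Delta)^2\big)$, even if $A$ is known. If the pulls are non-adaptive, then also $N=\Omega(mn\log(mn)/(\epsilon\Delta)^2)$.*

*Proof.* Part (b) is Claims 3 and 4 in Section 2.3. For part (a), fix a level $v\in[0,1]$. For each $j$ define the zero-sum game $M^j\in[-1,1]^{m\times n}$ by
$$M^je_k=B_j-B_k\quad(k\ne j),\qquad M^je_j=A_j-v\mathbf 1 .$$
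Let $\gamma_j=\max_x\min_kxM^je_k$ be its value, and let $\gamma=\max_j\gamma_j$. Call $(x,j)$ *good* if $\min_kxM^je_k>0$. This means that $j$ is the unique best response to $x$ and $U(x)>v$.

A *$(v,\eta)$-test* returns a pair or nothing. It *succeeds* if it returns no pair that is not good, and it returns a pair whenever $\gamma\ge\eta$. By Claims 1 and 2 below, for $n\le2^m$ there is a test with failure probability $\delta'$ that makes $O(mn(\Lambda+\log\frac1{\delta'})/\eta^2)$ pulls.

We maintain an interval $[l,l+\omega]\ni U^*$ and a strategy that earns at least $l$, starting from $[0,1]$ and an arbitrary strategy. While $\omega>\epsilon$, run the test with $v=l+\omega/3$ and $\eta=\omega\Delta/6$.

- If it returns $(x,j)$, keep $x$ and move to $[v,l+\omega]$.
- Otherwise move to $[l,l+2\omega/3]$.

To justify the second move, suppose $U^*\ge v+\omega/3$, and let $z$ attain the gap $\Delta_{j^*}$. The mixture $(1-\frac\omega6)x^*+\frac\omega6z$, as used in [MPG], gives $j^*$ margin at least $\omega\Delta/6$ and gives the leader at least $v+\omega/6$. So $\gamma\ge\eta$, and a successful test would have returned a pair.

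Each step multiplies $\omega$ by $2/3$. Give the $s$-th test from the end failure probability $\delta2^{-s}$. That test has $\eta\ge(3/2)^{s-1}\epsilon\Delta/6$, so the costs sum to the stated bound. □

### 2.1 A simpler case: few follower actions

We estimate each $\gamma_j$ by self-play, in the tradition of [GK95, FS99], and let the $n$ runs share their most expensive samples. The elimination step is the median elimination of [EMM06].

**Claim 1.** *For $n\le2^m$, there is a $(v,\eta)$-test with failure probability $\delta\le1/8$ that makes $O\big(\frac{mn}{\eta^2}\log\frac{2+n/m}{\delta}\big)$ pulls.*

*Proof.* Put $\xi=\eta/12$ and $\bar n=\max\{m,n\}$. Sampling an entry of $M^j$ costs at most two pulls, and sampling a column costs at most $2m$. Sampling row $i$ takes one pull of each $(i,k)$, and these $n$ pulls serve every $j$.

We use the following selection fact. Suppose each of $s$ values has an estimate that is $\xi$-accurate with probability at least $1-\beta$, with arbitrary dependence, and we keep the $s'$ largest estimates. By Markov's inequality, with probability at least $1-\beta(1+s/s')$, the best value is estimated accurately and fewer than $s'$ estimates are inaccurate. Some kept value is then within $2\xi$ of the best.

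1. If $n>m$, run Lemma 1 below on every $M^j$ with $p=1/m$, accuracy $\xi$ and $\beta=\delta m/(8n)$. Each run has $T=O(m\xi^{-2}\log\frac{2+n/m}\delta)$ rounds. Draw $\lceil2T/m\rceil$ samples of each row once, and let every run read its row samples from this store, in order. No run uses a sample twice, so each run by itself has the correct law. The store costs $O(nT)$ pulls, and each run costs $O(T)$ more. Keep the $m$ largest estimates. This loses at most $2\xi$, except with probability $\delta/4$.

2. Now $\min\{m,n\}$ actions remain. In round $r=1,2,\dots$, run Lemma 1 afresh on each survivor with $p=1/\bar n$, accuracy $\xi(3/4)^r$ and $\beta=\delta2^{-r}/12$. Keep the better half, rounded up, until one action is left. The total loss is at most $6\xi$, except with probability $\delta/4$. Round $r$ costs $O(mn\,\xi^{-2}(8/9)^r(r+\log\frac1\delta))$ pulls, which is summable.

3. Run Lemma 1 on the last survivor $j$ with $p=1/\bar n$, accuracy $\xi$ and $\beta=\delta/(4n)$. Return $(\bar x,j)$ if $\hat\gamma>2\xi$. This costs $O(\bar n\,\xi^{-2}\log\frac n\delta)$ pulls, which is within budget because $\log n\le\min\{m,n\}$.

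With probability at least $1-\delta$ we have $\gamma_j\ge\gamma-8\xi$, $|\hat\gamma-\gamma_j|\le\xi$ and $\min_k\bar xM^je_k\ge\gamma_j-\xi$. A returned pair is then good, and $\gamma\ge12\xi$ forces $\hat\gamma\ge3\xi$. □

The logarithm in the next lemma parallels the $\sqrt{\alpha T(1+\log(K/\alpha))}$ expected regret of [EECC23] for feedback graphs. We need a high-probability bound, which we obtain with a different regularizer.

**Lemma 1.** *Let $p\in(0,1]$ and $\xi,\beta\in(0,1)$. For some $T=O\big(\frac1{p\xi^2}\log\frac{2+p\bar n}\beta\big)$, there is a procedure that samples $T$ entries, at most $2pT$ rows and at most $2pT$ columns of $M^j$, and outputs $\hat\gamma$ and $\bar x$. For each fixed $k$, with probability at least $1-\beta$,*
$$|\hat\gamma-\gamma_j|\le\xi\quad\text{and}\quad\bar xM^je_k\ge\gamma_j-\xi .$$

*Proof.* Let $G=(1+M^j)/2$ entrywise, $\rho=\xi/16$, and $T=\lceil\frac8{p\rho^2}\log\frac{20(1+p\bar n)}\beta\rceil$. In round $t$ the players hold distributions $x_t,y_t$. Draw $i_t\sim x_t$ and $k_t\sim y_t$, and take a sample $Z_t$ of $G_{i_tk_t}$. With probability $p$, also take a sample $Z'_t$ of row $i_t$; otherwise set $Z'_t=0$. The column player estimates the loss vector $\ell_t=x_tG$ by
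$$\hat\ell_{t,k}=\frac{Z_t\mathbf 1[k_t=k]+Z'_{t,k}}{y_{t,k}+p}.$$
This estimate is unbiased, and $0\le(y_{t,k}+p)\hat\ell_{t,k}\le2$. The row player does the same with losses $\mathbf 1-Gy_t$, sampling column $k_t$ with probability $p$. We abort if either kind of extra sample is requested more than $2pT$ times, which has probability at most $2e^{-pT/3}\le\beta/10$.

Both players follow the regularized leader, with step size $p\rho$ and regularizer
$$\Psi(y)=-\sum_k\Big[y_k\log\Big(1+\frac p{y_k}\Big)+p\log\Big(1+\frac{y_k}p\Big)\Big].$$
On the simplex, Jensen's inequality gives $-1-\log(1+p\bar n)\le\Psi\le0$. The iterates are interior. The Hessian is diagonal, with entries $p/(y_k(y_k+p))$ that decrease in $y_k$. For any distribution $u$, the standard bound [LS20, Theorem 28.5] is
$$\sum_t\langle y_t-u,\hat\ell_t\rangle\le\frac{\Psi(u)-\Psi(y_1)}{p\rho}+\sum_t\Big[\langle y_t-y_{t+1},\hat\ell_t\rangle-\frac{D_\Psi(y_{t+1},y_t)}{p\rho}\Big],$$
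where $D_\Psi$ is the Bregman divergence.

In the last bracket, a coordinate that increases contributes at most $0$. A coordinate that decreases contributes at most $\frac\rho2y_{t,k}(y_{t,k}+p)\hat\ell_{t,k}^2\le\rho\, y_{t,k}\hat\ell_{t,k}$. Hence
$$\frac{1-\rho}T\sum_t\langle y_t,\hat\ell_t\rangle\le\frac1T\sum_t\langle u,\hat\ell_t\rangle+\rho.\tag{1}$$

Let $X_t\in[0,2/p]$ be adapted, with conditional means $\mu_t\le1$. For $|s|\le p/2$, the inequality $e^a\le1+a+a^2$ for $a\le1$ gives $\mathbb E_te^{s(X_t-\mu_t)}\le e^{2s^2/p}$. Taking $s=\pm p\rho/4$ shows that $|\frac1T\sum_t(X_t-\mu_t)|\le\rho$, except with probability $2e^{-p\rho^2T/8}\le\beta/10$. Applied to both sides of (1), this bounds the true average regret against a fixed $u$ by $4\rho$.

Use this for the row player against a maximin strategy, and for the column player against a minimax strategy and against $e_k$. Apply the concentration bound to $Z_t$ as well. These are six applications in total. With $g=\frac1T\sum_tx_tGy_t$ and $\bar x=\frac1T\sum_tx_t$, we get
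$$|g-\mathrm{val}(G)|\le4\rho,\qquad \bar xGe_k\ge g-4\rho,\qquad\Big|\frac1T\sum_tZ_t-g\Big|\le\rho .$$
Output $\bar x$ and $\hat\gamma=\frac2T\sum_tZ_t-1$. □

### 2.2 The harder case: many follower actions

Here we estimate all columns roughly and only a few precisely. The difficulty is a follower action that looks harmless only because it was underestimated. We use random sampling, as in [HW87, Cla95], to ensure that few actions can overturn any remaining candidate. An optimal design, in the spirit of [KW60], then fixes the order in which to inspect them.

**Claim 2.** *For all $m,n\ge2$, there is a $(v,\eta)$-test with failure probability $\delta\le1/8$ that makes $O\big(\frac{mn}{\eta^2}\log\frac{m\log(2n)}\delta\big)$ pulls.*

*Proof.* We obtain failure probability $8\delta$, which suffices after rescaling $\delta$. Set
$$\rho=\frac\eta{24},\quad L=\Big\lceil\log\frac{4mn}\delta\Big\rceil,\quad\beta=\Big(\frac\delta{mL}\Big)^4,\quad N_1=\Big\lceil\frac{\log(2/\beta)}{\rho^2}\Big\rceil .$$

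**Three tables.** Draw a *rough* table $(\hat A,\hat B)$ and an independent *check* table $\check B$, each averaging $N_1$ pulls per entry. Each of their entries errs by more than $\rho$ with probability at most $\beta$. An independent *fine* table averages $\lceil L/\rho^2\rceil$ pulls per entry. We pay for a column of the fine table only when we *open* that column. By Hoeffding's inequality, with probability at least $1-\delta$, all fine entries are $\rho$-accurate and all rough entries are $L\rho$-accurate. We work on this event.

Call an entry of $A$ or $B$ *wrong* if its fine and rough values differ by more than $4\rho$. Call a column wrong if it contains a wrong entry. Define the *reference game* $(A^\circ,B^\circ)$ from the rough table by adding to each wrong entry the multiple of $\rho$ nearest to its fine value minus its rough value. The reference game is within $5\rho$ of the truth entrywise, and
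$$B^\circ_k=\hat B_k+\rho\tau_k,\qquad\tau_k\in\mathcal T=\{-2L,\dots,2L\}^m .$$

*Flag* column $k$ if $\|\check B_k-\hat B_k\|_\infty>2\rho$. A wrong entry has rough error above $3\rho$. So, given the rough and fine tables, column $k$ is unflagged with probability at most $\beta^{\|\tau_k\|_0}$. The number $V$ of wrong columns and the number of flagged columns are each at most $2mn\beta/\delta$, except with total probability $2\delta$, by Markov's inequality.

**Step 1: sample.** Open each column independently with probability $q=\delta/L$, and let $S$ be the set opened. Except with probability $\delta$, we have $|S|\le n/L$.

For a strategy $x$ and a real number $z$, say that column $k$ *blocks* $(x,z)$ if $xB_k^\circ>z$. Call $(x,z)$ *admissible* if at most one column of $S$ blocks it. Let $b=2\lceil2mL^2/\delta\rceil$. Halfspaces cut at most $(n+1)^{m+1}$ subsets from $n$ points of $\mathbb R^m$, by Sauer's lemma. A fixed set of at least $b$ columns meets $S$ at most once with probability at most $2e^{-qb/2}$, as one sees by splitting it in two. By a union bound, except with probability $\delta$, every admissible pair has at most $b$ blockers.

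**Step 2: design.** Let $\pi(\tau)=(4mL)^{-\|\tau\|_0}$, so that $\sum_{\tau\in\mathcal T}\pi(\tau)=(1+1/m)^m\le e$. To each admissible pair associate the set of *items*
$$E(x,z)=\{(k,\tau)\in[n]\times\mathcal T:\ x(\hat B_k+\rho\tau)>z\}.$$
These sets form a finite family that the learner knows. For a distribution $\alpha$ on this family, let $f_{k,\tau}=\Pr_{E\sim\alpha}[(k,\tau)\in E]$. Choose $\alpha$ to maximize $\sum\pi(\tau)\log f_{k,\tau}$, where the sum is over items that occur in the family. Put $u_{k,\tau}=f_{k,\tau}/\pi(\tau)$.

Differentiating toward the point mass at $E$ gives $\sum_{(k,\tau)\in E}1/u_{k,\tau}\le en$. Therefore, for every $E$ in the family and every $t>0$,
$$\#\{(k,\tau)\in E:\ u_{k,\tau}\le t\}\le en\,t.\tag{2}$$
Also $\sum_kf_{k,\tau_k}\le b$, since this sum is an average number of blockers.

**Step 3: check.** Open all flagged columns. Let $H$ be the set of unflagged columns with $\tau_k\ne0$. The design does not depend on the check table, so
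$$\mathbb E\sum_{k\in H}u_{k,\tau_k}\le\sum_{k:\tau_k\ne0}f_{k,\tau_k}(4mL\beta)^{\|\tau_k\|_0}\le4mL\beta b .$$
Except with probability $\delta$, it follows that
$$\sum_{k\in H}u_{k,\tau_k}\le\sigma:=4mL\beta b/\delta=O(1/L).\tag{3}$$

**Step 4: search.** The *current game* $(\bar A,\bar B)$ has reference values in opened columns and rough values elsewhere. Let $\bar M^j$ be its zero-sum games. When $\mathrm{val}(\bar M^j)<11\rho$, a *certificate* is an optimal column strategy $y$ with support size at most $m$, chosen by a fixed rule. A basic optimal solution of the linear program provides one. Process $j=1,\dots,n$ as follows.

1. If $\mathrm{val}(\bar M^j)<11\rho$, *audit* the certificate $y$: estimate each $(M^jy)_i$ from $4N_1$ fresh samples. If all estimates are at most $22\rho$, discard $j$.
2. If $j$ was not discarded, open column $j$ and repeat the following.
   - If $\mathrm{val}(\bar M^j)<11\rho$, open the support of the certificate. If this leaves the current game unchanged, discard $j$.
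   - Otherwise, take an optimal row strategy $x$ and put $z=x\bar B_j-11\rho$. Traverse the items of $E(x,z)$ with $u_{k,\tau}\le\sigma$ in increasing order of $u_{k,\tau}$, opening their columns. End the traversal as soon as a blocker $k\ne j$ is opened. If none is opened, return $(x,j)$.

If every $j$ is discarded, return nothing. An audit is *inaccurate* if one of its estimates errs by more than $\rho$, which has conditional probability at most $m\beta$. Except with probability $2\delta$, the number $F$ of inaccurate audits is at most $mn\beta/\delta$, and the audit of a fixed maximizer of $\gamma_j$ is not among them.

**Correctness.** At the start of a traversal, $x\bar B_k\le z$ for all $k\ne j$. Since the columns of $S$ are open, $(x,z)$ is admissible. Any blocker $k\ne j$ must be unopened and have $\tau_k\ne0$, so it lies in $H$. Its item $(k,\tau_k)$ belongs to $E(x,z)$ and, by (3), is on the list. Thus a returned pair has no blocker other than $j$. It guarantees $11\rho$ in the reference version of $M^j$, which is within $10\rho$ of $M^j$ entrywise. So it is good.

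Now suppose $\gamma_j=\gamma\ge24\rho$. For every $y$, some $(M^jy)_i$ is at least $24\rho$, so an accurate audit does not discard $j$. A discard in the loop certifies a reference value below $11\rho$, hence $\gamma_j<21\rho$, which is impossible. Every repetition that neither discards nor returns corrects a wrong column, so the loop terminates. Therefore the test returns a pair.

**Cost.** At most $V$ repetitions correct a column. Suppose $j$ enters the loop and is discarded with no column corrected, including column $j$ itself. Then its audited certificate satisfies $(M^jy)_i<21\rho$ for all $i$, so that audit was inaccurate. Hence at most $V+F+1$ actions enter the loop, and certificates account for at most $m(2V+F)$ openings.

A traversal that ends at $k\in H$ ends no later than the item $(k,\tau_k)$. By (2), it opens at most $en\,u_{k,\tau_k}$ columns. Each $k$ ends at most one traversal, so by (3) these traversals open at most $en\sigma$ columns in total. The traversal that returns a pair opens at most $en\sigma$ more.

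Altogether $O(1+n/L+m^2n\beta/\delta+n\sigma)=O(1+n/L)$ columns are opened, each costing $O(mL/\rho^2)$ pulls. The two initial tables and the audits cost $O(mnN_1)$. The total is $O(mnN_1)$, and we abort if this budget would be exceeded. □

### 2.3 The lower bound: a hidden entry and a missing edge

Assume the hypotheses of Theorem 1(b), and put $\eta=16\epsilon\Delta\le\Delta$. All samples are independent Bernoulli variables.

Reserve $r=\lfloor m/2\rfloor$ *code rows*. Choose sets $C_1,\dots,C_n\subseteq[r]$ with $|C_j\setminus C_k|\ge r/8$ for all $j\neq k$. Uniformly random sets work with positive probability, because Hoeffding's inequality bounds the failure probability by $n^2e^{-r/32}<1$. The uniform distribution $c_j$ on $C_j$ satisfies $c_j(C_j)-c_j(C_k)\ge1/8$.

The first bound adapts the change of measure in [MT04].

**Claim 3.** *We have $N=\Omega(mn\eta^{-2}\log\frac1\delta)$. For non-adaptive pulls, $N=\Omega(mn\eta^{-2}\log(mn))$.*

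*Proof.* Split the columns into $\lfloor n/2\rfloor$ pairs, each with a *target* $j$ and a *twin* $j'$. Apart from the code rows, there are two rows $+,-$, and the rest are *main* rows. The game $G_0$ has the following follower utilities.

| | code row $c$ | row $+$ | row $-$ | main row |
|---|---|---|---|---|
| target $j$ | $\mathbf 1[c\in C_j]$ | $2\Delta$ | $0$ | $1/2$ |
| twin $j'$ | $\mathbf 1[c\in C_j]$ | $0$ | $2\Delta$ | $1/2+\eta$ |

A leftover column has the indicator of its own code set, and zeros elsewhere. The leader gets $1$ when a main row meets a target, and $0$ otherwise.

For a main row $i$ and a target $j$, the game $G_{ij}$ lowers $B_{ij'}$ to $1/2$. There are $K=\Theta(mn)$ such games, with $12\le K\le mn$. All are $\Delta$-inducible, as witnessed by $\frac12(c_j+e_\pm)$ and by the code distribution of the leftover column.

Let $X_{ij}$ be the set of $\epsilon$-SSEs of $G_{ij}$. We show that these sets are disjoint. The strategy $(1-8\eta)e_i+8\eta c_j$ makes $j$ a best response in $G_{ij}$, so $U^*\ge1-8\eta\ge1-\epsilon$. Thus any $x\in X_{ij}$ induces a target and puts mass at least $1-2\epsilon\ge7/8$ on main rows. The rows $\pm$ favor that target over its twin by at most $4\epsilon\Delta=\eta/4$. Hence the main rows where the twin still has utility $1/2+\eta$ carry mass at most $1/4$. It follows that the target is $j$ and that $x_i\ge5/8$, which determines $i$. If $x\in X_{ij}\cap X_{il}$ with $l\ne j$, then with the utilities of $G_0$ we get the contradiction
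$$xB_j\ge xB_{l'}>xB_l\ge xB_{j'}>xB_j .$$

Let $\mathbb P_0,\mathbb P_{ij}$ be the laws of the run, and let $N_{ij}$ count the pulls of $(i,j')$. The divergence decomposition gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le4\eta^2\,\mathbb E_0N_{ij}.\tag{4}$$
By averaging, some $(i,j)$ has both $\mathbb E_0N_{ij}\le3N/K$ and $\mathbb P_0(\text{output}\in X_{ij})\le3/K\le1/2$. Under $\mathbb P_{ij}$ the same event has probability at least $1-\delta$. Data processing gives $12\eta^2N/K\ge\frac12\log\frac1{4\delta}$, which is the first bound.

For non-adaptive pulls, the average of $\mathrm{KL}(\mathbb P_{ij}\|\mathbb P_0)$ is at most $5\eta^2N/K$. By Fano's inequality it is at least $\frac78\log K-\log2$. □

The second bound forces the learner to find the one candidate that has no blocker. Separating lightly and heavily sampled entries is an idea from noisy query lower bounds [FRPU94, GLX25].

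**Claim 4.** *We have $N=\Omega(mn\Lambda/\eta^2)$.*

*Proof.* Let $s=\lfloor m/4\rfloor$ and $d=\min\{s,\lfloor n/(4s)\rfloor\}$. If $d<4$, then $\Lambda=O(1)$ and Claim 3 suffices. Otherwise $\log(d/2)=\Omega(\Lambda)$.

**The games.** Fix a simple $d$-regular bipartite graph on $s+s$ main rows. Each of its $sd\le n/4$ edges has a *target* column, and the remaining columns are *decoys*. The leader gets $1$ when the target of an edge meets an endpoint of that edge, and $0$ otherwise.

On code rows, $B_{ck}=8\Delta\,\mathbf 1[c\in C_k]$ for every column $k$, so the game is $\Delta$-inducible. Unused rows are zero. On main rows, targets give the follower $1/2+\eta$ and decoys give $1/2$, with the following exception. Fix an injection $\kappa$ from edges to decoys and a *missing* edge $e^*$. For each $e\ne e^*$, raise the two entries of column $\kappa(e)$ at the endpoints of $e$ to $1/2+2\eta$. We call these two positions the *entries of $e$*, whether raised or not.

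The uniform distribution on the endpoints of $e^*$ makes its target a best response, so $U^*=1$. Write $x(e)$ for the mass on the endpoints of $e$. If some target is a best response to $x$, comparing it with $\kappa(e)$ gives, for every $e\ne e^*$,
$$0\le-\eta\,x(e)+8\Delta(1-x(e)),\qquad\text{so}\qquad x(e)\le\frac1{1+2\epsilon}<1-\epsilon .$$
An $\epsilon$-SSE therefore *names* $e^*$, as the unique edge with $x(e)\ge1-\epsilon$.

**A coupling.** Choose $\kappa$ uniformly. Let $\mathbb P_e$ be the law of the experiment with $e$ missing, and let $\mathbb Q$ be its law with no edge missing. Put $N_0=\lfloor\log(d/2)/(32\eta^2)\rfloor$.

The first $N_0$ follower samples at each of the two entries of an edge have joint law $\mu_0=\mathrm{Ber}(\frac12)^{2N_0}$ if the edge is missing, and $\mu_1=\mathrm{Ber}(\frac12+2\eta)^{2N_0}$ otherwise. Let $\nu$ be $\mu_0$ conditioned on having at least $N_0$ ones. That event has probability at least $1/2$, and on it $\mu_1/\mu_0\ge(1-16\eta^2)^{N_0}\ge2/d$. Hence
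$$\mu_0\ge\nu/2,\qquad\mu_1\ge\nu/d .$$
We can therefore generate $\mathbb Q$ by declaring each edge *hidden* independently with probability $1/d$. A hidden edge draws these samples from $\nu$, and any other edge draws them from the residual law. Let $\mathbb Q_e=\mathbb Q(\cdot\mid e\text{ hidden})$. For every event that does not depend on later samples at the entries of $e$,
$$\mathbb P_e(\cdot)\ge\tfrac12\mathbb Q_e(\cdot).\tag{5}$$

**Counting.** An entry becomes *deep* when its $(N_0+1)$-st pull is requested. A main row is *heavy* once it has at least $n/64$ deep entries. Suppose that $N\le2^{-14}sn(N_0+1)$, so at most $s/256$ rows become heavy. We bound three events.

*(i) An endpoint of $e$ becomes heavy.* Let $h_a\sim\mathrm{Bin}(d,1/d)$ count the hidden edges at row $a$, so $\mathbb Eh_a^2\le2$. By Cauchy–Schwarz, the average over $e$ of the $\mathbb Q_e$-probability of this event is at most
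$$\frac1s\,\mathbb E_{\mathbb Q}\sum_{a\text{ heavy}}h_a\le\frac1s\sqrt{\frac s{256}\cdot4s}=\frac18 .$$

*(ii) An entry of $e$ becomes deep, and just after the first such request neither endpoint is heavy.* Under $\mathbb P_e$, given the run and the other values of $\kappa$, the column $\kappa(e)$ is uniform over at least $n/2$ decoys. The event requires it to be among the first $\lfloor n/64\rfloor$ deep columns of one of two rows. Its $\mathbb P_e$-probability is thus at most $1/16$. By (5), its $\mathbb Q_e$-probability is at most $1/8$.

*(iii) The output names $e$.* At most one edge is named, so the average $\mathbb Q_e$-probability is at most $1/s\le1/8$.

Outside these events, no entry of $e$ becomes deep and $e$ is not named. This outcome has average $\mathbb Q_e$-probability at least $5/8$. By (5), its average $\mathbb P_e$-probability is at least $5/16>\delta$, a contradiction. Hence $N>2^{-14}sn(N_0+1)=\Omega(mn\Lambda/\eta^2)$. □

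## 3 Learning to commit with no regret

In round $t$ the learner now chooses a commitment $x_t$ and a column $j_t$. A row $i_t\sim x_t$ is drawn and revealed, and $(i_t,j_t)$ is pulled. We consider two ways to charge the learner:
$$R(T)=\sum_{t\le T}\big(U^*-U(x_t)\big),\qquad R^c(T)=\sum_{t\le T}\big(U^*-\min\{U(x_t),x_tA_{j_t}\}\big).$$
The first is the regret of [MPG, Section 3], up to sign. The second also charges for the column that is pulled.

[MPG] asks whether its $T^{2/3}$ rate can be improved. For a harder setting, it also suggests mixing optimistic and pessimistic commitments. We carry out such a mixture in the present setting, shrinking an optimistic point toward a safe one as in constrained linear bandits [PGBJ21]. A related principle gives $\tilde O(\sqrt T)$ regret in the different principal–agent model of [WZY25].

**Theorem 2.** *There is an algorithm with $\mathbb ER(T)=O\big(\sqrt{mnT\log(mnT)}/\Delta\big)$ in every weakly $\Delta$-inducible game. If $m\ge200\log n$, $\Delta\le1/128$ and $T\ge mn/\Delta^2$, then every algorithm has $\mathbb ER(T)=\Omega(\sqrt{mnT}/\Delta)$ in some $\Delta$-inducible game.*

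*Proof.* Let $L=\log(4mnT)$. First pull every entry $\lceil256L/\Delta^2\rceil$ times, or stop if the horizon ends. This costs at most $\min\{T,O(mnL/\Delta^2)\}=O(\sqrt{mnTL}/\Delta)$. Afterwards, choose $j_t$ uniformly at random in every round.

Let $n_{t,ik}$ be the current pull counts. Put $w_{t,i}=\sqrt{L/\min_kn_{t,ik}}\le\Delta/16$, and let $s_{t,i}$ be the sum of $x_{t',i}$ over rounds $t'<t$ after the warm-up. With probability $1-O(1/T)$, two facts hold at all times after the warm-up.

- Every empirical entry in row $i$ is $w_{t,i}$-accurate, by Hoeffding's inequality.
- We have $n_{t,ik}\ge1+s_{t,i}/(2n)$. Indeed, a Bernoulli variable $X$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. So Ville's inequality bounds the number of new pulls below by $s_{t,i}/(2n)-L$, except with probability $e^{-L}$ per entry.

Assume both. At the end of the warm-up, let $J$ contain each action $j$ that has a strategy $z_j$ with empirical margin at least $7\Delta/8$. Then $j^*\in J$, and each $z_j$ has true margin at least $3\Delta/4$.

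In round $t$, let $(x^+,j^+)$ maximize $x\hat A_j+x\cdot w_t$ over $j\in J$ and over $x$ at which $j$ has empirical margin at least $-2x\cdot w_t$. With $W_t=x^+\cdot w_t$, play
$$x_t=(1-\lambda_t)x^++\lambda_tz_{j^+},\qquad\lambda_t=8W_t/\Delta\le1/2 .$$
The pair $(x^*,j^*)$ is feasible, so $x^+A_{j^+}\ge U^*-2W_t$. The true margin of $j^+$ is at least $-4W_t$ at $x^+$, and hence at least $2W_t>0$ at $x_t$. The round therefore costs at most $2W_t+\lambda_t\le10W_t/\Delta$. Since $x_t\ge x^+/2$,
$$\sum_tW_t\le2\sum_{t,i}x_{t,i}w_{t,i}\le2\sqrt{2nL}\sum_{t,i}\frac{x_{t,i}}{\sqrt{2n+s_{t,i}}}\le4\sqrt{2nL}\sum_i\sqrt{s_{T+1,i}}\le4\sqrt{2mnTL}.$$
This proves the upper bound.

For the lower bound, use the games of Claim 3 with $\eta=\frac1{10}\sqrt{K/T}\le\Delta$ and $\epsilon=\eta/(16\Delta)$. Let $T_{ij}$ count the rounds with $x_t\in X_{ij}$. These sets are disjoint, so some pair has $\mathbb E_0T_{ij}\le3T/K\le T/4$ and $\mathbb E_0N_{ij}\le3T/K$. By (4) and Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_{ij}$ are within total variation $1/4$. Hence $\mathbb E_{ij}T_{ij}\le T/2$, and the regret in $G_{ij}$ is at least $\epsilon T/2=\Omega(\sqrt{mnT}/\Delta)$. □

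**Corollary 2.1.** *If $m\ge200\log n$, $\Delta\le1/128$ and $T\ge mn/\Delta^2$, the minimax value of $\mathbb ER^c(T)$ over $\Delta$-inducible games is $(mn)^{1/3}(T/\Delta)^{2/3}$, up to logarithmic factors.*

*Proof.* For the upper bound, run Theorem 1(a) with $\epsilon=(mn/(\Delta^2T))^{1/3}$ and $\delta=1/T$. Then repeat the last pair that a test returned. If no pair was returned, then $U^*\le\epsilon$ and any pair will do.

For the lower bound, use the games of Claim 3 with $\eta=(K\Delta/T)^{1/3}\le\Delta$ and $\epsilon=\eta/(16\Delta)$. In $G_0$ the strategy $\frac13(e_i+e_++c_j)$ induces $j$, so $U^*\ge1/3$, and every pull of a twin costs at least $1/3$.

If $\mathbb E_0R^c(T)\le K/(300\eta^2)$, then some pair has $\mathbb E_0N_{ij}\le3/(100\eta^2)$ and $\mathbb E_0T_{ij}\le T/4$. As in Theorem 2, the regret in $G_{ij}$ is then at least $\epsilon T/2$. Both $K/\eta^2$ and $\epsilon T$ are of order $(mn)^{1/3}(T/\Delta)^{2/3}$. □

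Theorem 1 leaves the exact rate open for $m<200\log n$, and Theorem 2 leaves a square root of a logarithm. Can the bound of Claim 2 also be attained in polynomial time?
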